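\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\large
{\bf SHARP EIGENVALUE BOUNDS FOR MATRIX POLYNOMIALS\\ IN GENERALIZED BASES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Melman enclosed the eigenvalues of a matrix polynomial, written in a general basis $q_0,\dots,q_n$, in $n(n+1)/2$ disks centered at the zeros of all the basis polynomials. Under the same hypothesis we show that the $n$ disks centered at the zeros of $q_n$ suffice, with no increase in the radius, and we find the optimal inclusion region inside them. We also show that the eigenvalues can be matched with the zeros of $q_n$ to within $O(\log n)$ times that radius, and that the logarithm is necessary.
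\vskip 0.15cm
\noindent{\bf AMS(MOS) subject classification:} 12D10, 15A18, 30C15
\end{abstract}

\section{Introduction}
\label{introduction}

Let $q_0,\dots,q_n$ be complex polynomials with $\deg q_j=j$, and let
\begin{equation}
\label{P}
P(z)=A_nq_n(z)+A_{n-1}q_{n-1}(z)+\dots+A_0q_0(z),
\end{equation}
where $A_j\in\C^{m\times m}$ and $A_n$ is nonsingular. The eigenvalues of $P$ are the $nm$ zeros of $\det P$. They arise, for instance, in the analysis of vibrating systems \cite{TM}, and one would like to locate them from the norms of the coefficients without computing them.

For the power basis $q_j=z^j$ there are many such bounds; see \cite{BNS,HT,MelmanCauchy}, and \cite{MP} for regions built from the individual matrix entries. For scalar polynomials in other bases, Vermes \cite{Vermes} bounded the zeros in terms of a set containing the zeros of all the $q_j$. Rahman and Schmeisser treat weakly interlacing bases and Newton bases in \cite[Theorems 8.4.6 and 8.6.3]{RS}. Melman \cite{Melman} unified these two theorems and extended them to matrix coefficients and to a larger class of bases. As far as we know, his theorem is still the best of its kind, and it is the one we improve. We begin with the notions needed to state it.

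Matrix norms are always induced by a vector norm, and zeros and eigenvalues are counted with multiplicity. The zeros of $q_j$ are $r_{1j},\dots,r_{jj}$. We exclude the trivial case $A_0=\dots=A_{n-1}=0$.

\begin{definition}
The basis $\{q_j\}_{j=0}^n$ is \emph{admissible} with constants $\gamma_1,\dots,\gamma_n>0$ if, for $j=1,\dots,n$, there are numbers $\alpha_i^{(j)}\ge0$ with $\sum_{i=1}^j\alpha_i^{(j)}\le\gamma_j$ and
\begin{equation}
\label{adm}
\left|\frac{q_{j-1}(z)}{q_j(z)}\right|\le\sum_{i=1}^j\frac{\alpha_i^{(j)}}{|z-r_{ij}|}
\qquad\text{whenever } q_j(z)\ne0 .
\end{equation}
The \emph{Cauchy radius} $\rho$ of the coefficients in \eqref{P} is the positive solution of $\|A_n^{-1}\|^{-1}x^n=\sum_{j<n}\|A_j\|x^j$.
\end{definition}

\begin{theorem}[{Melman \cite[Theorem 2.1]{Melman}}]
\label{melman}
Let the basis be admissible and let $\gamma=\max_j\gamma_j$. Every eigenvalue of $P$ belongs to
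\[
\cR=\bigcup_{1\le i\le j\le n}\{z\in\C:|z-r_{ij}|\le\gamma\rho\}.
\]
A component of $\cR$ containing $\nu$ zeros of $q_n$ contains $m\nu$ eigenvalues.
\end{theorem}

Our first result, Theorem~\ref{main}, shows that all $n(n-1)/2$ disks with $j<n$ can be deleted, whether or not they overlap the others. It then replaces the remaining $n$ disks by a subset, and proves that no smaller set can be obtained from the same data.

Our second result strengthens the counting statement. A component of $\cR$ may be a long chain of disks. Counting in components therefore only assigns to each zero of $q_n$ its own $m$ eigenvalues within the distance $(n^2+n-1)\gamma\rho$, or $(2n-1)\rho$ for a Newton basis. Theorem~\ref{matching} lowers this to $O(\gamma\rho\log n)$, which is the correct order.

Two known theorems will be used. The first is standard; see \cite[Chapter II, Theorem 5.2]{Kato}.

\begin{theorem}
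\label{paths}
Let $p_t$, $0\le t\le1$, be polynomials of the same degree $N$ whose coefficients are continuous in $t$. Then there are continuous functions $\lambda_1,\dots,\lambda_N$ on $[0,1]$ such that $\lambda_1(t),\dots,\lambda_N(t)$ are the zeros of $p_t$.
\end{theorem}

The second is deep, and is needed only for the upper bound in Theorem~\ref{matching}.

\begin{theorem}[Tolsa; Nazarov, Treil, and Volberg]
\label{tolsa}
There is an absolute constant $C_0$ with the following property. Every compact connected set $K\subset\C$ carries a finite nonnegative Borel measure $\mu$ without atoms such that $\diam K\le C_0\,\mu(K)$ and
\begin{equation}
\label{weak}
\mu\Bigl\{z:\Bigl|\sum_i\frac{c_i}{z-w_i}\Bigr|>s\Bigr\}\le\frac1s\sum_i|c_i|
\end{equation}
for all $s>0$ and all finite families of complex numbers $c_i,w_i$.
\end{theorem}

This statement combines three facts, all of which are proved in the monograph \cite{TolsaBook}. First, the analytic capacity of $K$ is at least $\frac14\diam K$. Second, by \cite[Theorem 1.1]{Tolsa03} and \cite{Tolsa99}, $K$ carries a measure $\mu$, of mass comparable to that capacity, which gives mass at most $r$ to every disk of radius $r$ and for which the truncated Cauchy integral operators have norm at most $1$ on $L^2(\mu)$. Third, for such a measure the truncated Cauchy transforms map finite complex measures into weak $L^1(\mu)$ with an absolute bound \cite{NTV,Tolsa99}. Letting the truncation parameter tend to zero and multiplying $\mu$ by an absolute constant gives \eqref{weak}. Related capacity estimates were recently used by Eremenko and Zhang \cite{EZ} to study equilibrium points of logarithmic potentials.

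Section~\ref{results} contains the two results and their proofs. In Section~\ref{examples} we compare the new regions with $\cR$ on examples.

\section{Main results}
\label{results}

In this section $P$ is given by \eqref{P} in an admissible basis. We write $r_i=r_{in}$ for the zeros of $q_n$, and
\[
d_1(z)\le d_2(z)\le\dots\le d_n(z)
\]
for the distances $|z-r_1|,\dots,|z-r_n|$ in increasing order. For $k=1,\dots,n$ put
\[
\Gamma_k=\gamma_n\gamma_{n-1}\cdots\gamma_{n-k+1},\qquad
\beta_k=\Gamma_k\,\|A_n^{-1}A_{n-k}\|,
\]
and let $\sigma$ be the positive number determined by
\begin{equation}
\label{sigma}
\sum_{k=1}^n\beta_k\sigma^{-k}=1 .
\end{equation}

\begin{theorem}
\label{main}
Define
\begin{align*}
\cL&=\{r_1,\dots,r_n\}\cup\Bigl\{z:\ q_n(z)\neq0,\ \ \sum_{k=1}^n\frac{\beta_k}{d_1(z)\cdots d_k(z)}\ge1\Bigr\},\\
\cD&=\bigcup_{i=1}^n\{z:|z-r_i|\le\sigma\}.
\end{align*}
\begin{enumerate}
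\item[(a)] All eigenvalues of $P$ lie in $\cL$. Furthermore $\sigma\le\gamma\rho$, and $\cL\subseteq\cD\subseteq\cR$.
\item[(b)] If a connected component of $\cL$, or of any set containing $\cL$, contains $\nu$ zeros of $q_n$, then it contains exactly $m\nu$ eigenvalues of $P$.
\item[(c)] No point can be removed from $\cL$. Each $z_0\in\cL$ is an eigenvalue of some matrix polynomial $Iq_n+\sum_{j<n}\tilde A_j\tilde q_j$, where $\tilde q_0,\dots,\tilde q_{n-1},q_n$ is admissible with the same constants $\gamma_j$, and $\|\tilde A_j\|\le\|A_n^{-1}A_j\|$ for all $j<n$.
\end{enumerate}
\end{theorem}

The zeros of $q_1,\dots,q_{n-1}$ appear in Theorem~\ref{melman} because $q_{n-k}/q_n$ is estimated there by applying \eqref{adm} to each of $k$ factors. We instead follow a quantity that can be passed from $q_{j-1}$ to $q_j$. For a polynomial $p$ of degree $N$ with leading coefficient $\ell$ and zeros $w_1,\dots,w_N$, let
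\[
M_k(p;z)=|\ell|\,\max_{|S|=k}\ \prod_{i\in S}|z-w_i|\qquad(0\le k\le N),
\]
where $S$ runs over subsets of $\{1,\dots,N\}$. In particular $M_N(p;z)=|p(z)|$.

\begin{lemma}
\label{major}
Let $q$ have degree $N\ge1$ and zeros $x_1,\dots,x_N$. Let $p$ have degree $N-1$ and satisfy $p(\zeta)/q(\zeta)=\sum_{i=1}^Nc_i/(\zeta-x_i)$ with $c_i\in\C$. Then
\[
M_k(p;z)\le\Bigl(\sum_{i=1}^N|c_i|\Bigr)M_k(q;z)\qquad(z\in\C,\ 0\le k\le N-1).
\]
\end{lemma}

For $p=q'$ this is Schmeisser's majorization theorem \cite[Corollary 4]{Schmeisser}, and for nonnegative $c_i$ it is \cite[Theorem 1.5]{Zhang}; see also Borcea \cite{Borcea}. We need complex $c_i$, a case for which Cheung and Ng \cite{CN} give a companion matrix, but in which we have not found the inequality. The idea of studying $p$ through a compression of a normal matrix is due to Malamud \cite{Malamud} and Pereira \cite{Pereira}. We compress with different subspaces on the two sides, and so obtain a pencil.

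\begin{proof}
After translating the variable and scaling $p$ and $q$, we may assume that $z=0$, that $q$ is monic, and that $\sum|c_i|=1$. The case $N=1$ is immediate, so let $N\ge2$. Put $D=\diag(x_1,\dots,x_N)$. Choose $u,v\in\C^N$ with $|u_i|=|v_i|=|c_i|^{1/2}$ and $\bar u_iv_i=c_i$. These are Euclidean unit vectors, and
\[
p(\zeta)/q(\zeta)=u^*(\zeta I-D)^{-1}v .
\]
Complete them to unitary matrices $[U\ u]$ and $[V\ v]$, and set $E=V^*U$ and $F=V^*DU$. We are free to multiply $U$ and $V$ on the right by unitary matrices. By the generalized Schur decomposition \cite[Theorem 7.7.1]{GVL}, we may therefore assume that $E$ and $F$ are both upper triangular.

The matrix $X(\zeta)=[V\ v]^*(\zeta I-D)[U\ u]$ has determinant $\theta q(\zeta)$, with a constant $\theta$ of modulus one. The $(N,N)$ entry of its inverse is $p(\zeta)/q(\zeta)$, and its leading block of order $N-1$ is $\zeta E-F$. Cramer's rule gives
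\[
\theta p(\zeta)=\det(\zeta E-F)=\prod_{i=1}^{N-1}(\zeta e_{ii}-f_{ii}).
\]
Since $\deg p=N-1$, no $e_{ii}$ vanishes. The zeros of $p$ are $w_i=f_{ii}/e_{ii}$, and its leading coefficient $\ell$ has modulus $\prod_i|e_{ii}|$. Also $|e_{ii}|\le1$, because $e_{ii}$ is an inner product of unit vectors. This settles $k=0$.

Let $|S|=k\ge1$, and let $U_S,V_S$ consist of the columns of $U,V$ indexed by $S$. The principal submatrix $V_S^*DU_S$ of $F$ is triangular, so
\[
|\ell|\prod_{i\in S}|w_i|=\prod_{i\notin S}|e_{ii}|\prod_{i\in S}|f_{ii}|\le|\det(V_S^*DU_S)| .
\]
Write $U_{TS},V_{TS}$ for the submatrices with rows $T$ and columns $S$. The Cauchy--Binet formula yields
\[
|\det(V_S^*DU_S)|\le\sum_{|T|=k}|\det V_{TS}|\,|\det U_{TS}|\prod_{i\in T}|x_i| .
\]
It also yields $\sum_T|\det U_{TS}|^2=\det(U_S^*U_S)=1$, and likewise for $V$. By the Cauchy--Schwarz inequality, the right-hand side is at most $M_k(q;0)$.
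\end{proof}

\begin{lemma}
\label{ratio}
For an admissible basis there are numbers $c_{ij}\in\C$ such that
\begin{equation}
\label{partial}
\frac{q_{j-1}(z)}{q_j(z)}=\sum_{i=1}^j\frac{c_{ij}}{z-r_{ij}},\qquad \sum_{i=1}^j|c_{ij}|\le\gamma_j\qquad(1\le j\le n).
\end{equation}
Moreover, if $q_n(z)\ne0$, then
\begin{equation}
\label{key}
\left|\frac{q_{n-k}(z)}{q_n(z)}\right|\le\frac{\Gamma_k}{d_1(z)\cdots d_k(z)}\qquad(1\le k\le n).
\end{equation}
\end{lemma}

\begin{proof}
Let $r$ be a zero of $q_j$. Multiply \eqref{adm} by $|z-r|$ and let $z\to r$. We find that $q_{j-1}/q_j$ has at most a simple pole at $r$, and that the modulus of its residue is at most the sum of those $\alpha_i^{(j)}$ for which $r_{ij}=r$. Assign this residue to one such index $i$, and put $c_{ij}=0$ for the others. Since $q_{j-1}/q_j$ vanishes at infinity, \eqref{partial} follows.

We can now apply Lemma~\ref{major} to $p=q_{j-1}$ and $q=q_j$ for $j=n-k+1,\dots,n$, always with the index $n-k$:
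\[
|q_{n-k}(z)|=M_{n-k}(q_{n-k};z)\le\gamma_{n-k+1}M_{n-k}(q_{n-k+1};z)\le\dots\le\Gamma_kM_{n-k}(q_n;z).
\]
If $\ell$ is the leading coefficient of $q_n$, then $M_{n-k}(q_n;z)=|\ell|\,d_{k+1}(z)\cdots d_n(z)$ and $|q_n(z)|=|\ell|\,d_1(z)\cdots d_n(z)$. This proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) For $0\le t\le1$ let
\[
P_t=A_nq_n+t\sum_{j<n}A_jq_j .
\]
Suppose that $P_t(z)y=0$ with $y\ne0$ and $q_n(z)\ne0$. Then
\[
y=-t\sum_{k=1}^n\frac{q_{n-k}(z)}{q_n(z)}A_n^{-1}A_{n-k}\,y,
\]
and taking norms gives
\begin{equation}
\label{basic}
1\le\sum_{k=1}^n\beta_k\left|\frac{q_{n-k}(z)}{\Gamma_k\,q_n(z)}\right| .
\end{equation}
By \eqref{key}, $z\in\cL$. Hence $\cL$ contains the eigenvalues of every $P_t$, and in particular those of $P=P_1$.

If $z\in\cL$ is not a zero of $q_n$, then $\sum_k\beta_kd_1(z)^{-k}\ge1$, so $d_1(z)\le\sigma$ by \eqref{sigma}. Thus $\cL\subseteq\cD$. Finally,
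\[
\sum_{k=1}^n\beta_k(\gamma\rho)^{-k}\le\|A_n^{-1}\|\sum_{k=1}^n\|A_{n-k}\|\rho^{-k}=1,
\]
so $\sigma\le\gamma\rho$ and $\cD\subseteq\cR$.

(b) The polynomial $\det P_t$ has degree $nm$ for all $t$, and $\det P_0=(\det A_n)\,q_n^m$. By Theorem~\ref{paths}, the eigenvalues of $P_t$ move along $nm$ continuous paths. For each $i=1,\dots,n$, $m$ of these start at $r_i$, and the endpoints are the eigenvalues of $P$. Each path lies in $\cL$, so it stays in one component of any set containing $\cL$.

(c) Number the zeros of $q_n$ so that $|z_0-r_i|=d_i(z_0)$, and put
\[
\tilde q_{n-k}(z)=\frac{\Gamma_k\,q_n(z)}{(z-r_1)\cdots(z-r_k)}\quad(1\le k\le n),\qquad\tilde q_n=q_n .
\]
Then $\tilde q_{j-1}/\tilde q_j=\gamma_j/(z-r_{n-j+1})$, so this basis is admissible with the constants $\gamma_j$. If $q_n(z_0)=0$, take all $\tilde A_j=0$. Otherwise let $s\ge1$ be the value at $z_0$ of the sum defining $\cL$, and take
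\[
\tilde A_{n-k}=-\frac{\beta_k}{s\,\Gamma_k}\Bigl(\prod_{i=1}^k\frac{z_0-r_i}{|z_0-r_i|}\Bigr)I .
\]
These matrices satisfy the required norm bounds, and $\sum_k\tilde A_{n-k}\tilde q_{n-k}(z_0)=-q_n(z_0)I$.
\end{proof}

Part (c) says that $\cL$ is optimal among regions that use only $q_n$, the constants $\gamma_j$, and upper bounds for $\|A_n^{-1}A_j\|$. For one fixed basis it is of course still possible to test \eqref{basic} point by point. If $q_j$ is replaced by $s_jq_j$, $A_j$ by $A_j/s_j$, and $\gamma_j$ by $|s_{j-1}/s_j|\gamma_j$, then the $\beta_k$ do not change. So $\cL$ and $\cD$, unlike $\cR$, do not depend on how the basis is normalized.

When the zeros of $q_n$ are well separated, $\cL$ is much smaller than $\cD$. This can be expressed by disks with individual radii.

\begin{corollary}
\label{radii}
Let $\eta_{il}=\max\{d_l(r_i)/2,\ d_l(r_i)-\sigma\}$, and let $\sigma_i$ be the positive solution of
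\begin{equation}
\label{sigmai}
\sum_{k=1}^n\beta_k\prod_{l=1}^k\frac1{\max\{x,\eta_{il}\}}=1 .
\end{equation}
Then $\sigma_i\le\sigma$, and the union of the $n$ disks $|z-r_i|\le\sigma_i$ contains $\cL$. It therefore contains all eigenvalues of $P$, and Theorem~\ref{main}(b) applies to it.
\end{corollary}

\begin{proof}
Since $\eta_{i1}=0$, the left-hand side of \eqref{sigmai} decreases strictly and continuously from $\infty$ to $0$ on $x>0$. It is at most $\sum_k\beta_kx^{-k}$, so $\sigma_i$ is well defined and $\sigma_i\le\sigma$. Let $z\in\cL$ with $q_n(z)\neq0$, let $r_i$ be a zero nearest to $z$, and put $x=|z-r_i|\le\sigma$. Then $d_l(z)\ge x$, and $d_l(z)\ge d_l(r_i)-x$ by the triangle inequality. Averaging these two bounds gives $d_l(z)\ge d_l(r_i)/2$. Hence $d_l(z)\ge\max\{x,\eta_{il}\}$. The left-hand side of \eqref{sigmai} is thus at least $1$ at $x$, and $x\le\sigma_i$.
\end{proof}

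Suppose, for instance, that $A_0\ne0$ and that $A_0,\dots,A_{n-1}$ are multiplied by $\varepsilon\to0$. Every disk of $\cR$ then has a radius of order $\varepsilon^{1/n}$. By contrast, \eqref{sigmai} gives $\sigma_i=O(\varepsilon^{1/\nu})$ at a zero of multiplicity $\nu$, and so $O(\varepsilon)$ at a simple zero.

Both cases treated in \cite{RS} are admissible with $\gamma_j=1$ (see \cite{Melman}). For monic bases with weakly interlacing real zeros, which include the orthogonal polynomials on the real line, the region of \cite[Theorem 8.4.6]{RS} is the convex hull of $\cR$. Theorem~\ref{main} reduces it to at most $n$ disks. For a Newton basis, $q_j=(z-a_1)\cdots(z-a_j)$, the region $\cR$ already consists of $n$ disks and \eqref{key} is obvious. There the gain lies in $\cL$, in Corollary~\ref{radii}, and in the next theorem.

\begin{theorem}
\label{matching}
Let $C_0$ be the absolute constant of Theorem~\ref{tolsa}.
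\begin{enumerate}
\item[(a)] The eigenvalues of $P$ can be divided into $n$ groups of $m$ so that each eigenvalue $\lambda$ in the $i$th group satisfies
\[
|\lambda-r_i|\le e\,C_0\,(1+\log n)\,\sigma .
\]
\item[(b)] For every $n\ge2$ and $m\ge1$ there are a Newton basis and a matrix polynomial \eqref{P}, with $\sigma=\rho$, such that one zero of $q_n$ is at distance more than $0.09\,\sigma\log n$ from all the eigenvalues.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider again the paths in the proof of Theorem~\ref{main}(b). The $i$th group will consist of the endpoints of the $m$ paths assigned to $r_i$. It is enough to bound the diameter of the image $K$ of one path. This set is compact and connected; let $\mu$ be the measure given by Theorem~\ref{tolsa}. Put
\[
f_l=\frac{q_{n-l}}{\gamma_{n-l+1}\,q_{n-l+1}}\qquad(1\le l\le n).
\]
By \eqref{partial} and \eqref{weak}, $\mu\{|f_l|>s\}\le1/s$ for all $s>0$. With $\log^+=\max\{\log,0\}$, it follows that
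\begin{equation}
\label{logint}
\int\log^+(e\sigma|f_l|)\,d\mu=\int_0^\infty\mu\{|f_l|>e^{x-1}/\sigma\}\,dx\le\int_0^\infty\sigma e^{1-x}\,dx=e\sigma .
\end{equation}

Let $z\in K$ not be a zero of any $q_j$. This excludes a finite set, which has $\mu$-measure zero. Since $z$ is an eigenvalue of some $P_t$, inequality \eqref{basic} holds, that is,
\[
\sum_{k=1}^n\beta_k|f_1(z)\cdots f_k(z)|\ge1 .
\]
Comparison with \eqref{sigma} shows that $\sigma^k|f_1(z)\cdots f_k(z)|\ge1$ for some $k$, which may depend on $z$. For that $k$,
\[
1\le\frac1k\sum_{l=1}^k\log\bigl(e\sigma|f_l(z)|\bigr)\le\sum_{l=1}^n\frac1l\log^+\bigl(e\sigma|f_l(z)|\bigr).
\]
The last sum does not involve $k$. Integrating it over $K$ and using \eqref{logint}, we obtain
\[
\diam K\le C_0\,\mu(K)\le C_0\,e\sigma\sum_{l=1}^n\frac1l\le e\,C_0(1+\log n)\,\sigma .
\]

(b) We will expand $z^nI$ in a Newton basis whose nodes drift away from the origin. The construction repeats the following step.

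\medskip
\noindent\emph{Claim. Let $p$ be monic of degree $k\ge1$, and suppose that all its zeros are within distance $1$ of their arithmetic mean $c$. Then $p-5^k$ has more than $k/126$ zeros in the disk $|z-c-5|\le1/2$.}
\medskip

To prove the claim, assume that $c=0$ and let $w_1,\dots,w_k$ be the zeros of $p$. For $|z|>1$ define, with the principal logarithm,
\[
h(z)=\frac1k\sum_{i=1}^k\log\Bigl(1-\frac{w_i}{z}\Bigr),\qquad\varphi(z)=ze^{h(z)},
\]
so that $\varphi^k=p$. Since $\sum w_i=0$, the expansion of $h$ in powers of $1/z$ has no linear term, and
\[
|h(z)|\le\sum_{l\ge2}\frac1{l|z|^l}\le\frac1{2|z|(|z|-1)} .
\]
For $|z|\ge4$ this gives $|h(z)|\le1/24$ and
\[
|\varphi(z)-z|\le|z|\,|h(z)|\,e^{|h(z)|}\le e^{1/24}/6<1/4 .
\]
Let $\omega^k=1$. By Rouch\'e's theorem there is a point $z_\omega$ with $|z_\omega-5\omega|<1/4$ and $\varphi(z_\omega)=5\omega$. These points are zeros of $p-5^k$, and they are distinct because $\varphi$ takes distinct values at them. If $|\arg\omega|\le1/20$, then $|5\omega-5|\le1/4$, and so $|z_\omega-5|<1/2$. The number of such $\omega$ is
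\[
2\lfloor k/(40\pi)\rfloor+1>k/(40\pi)>k/126,
\]
which proves the claim.

Start with $p_0=z^n$, $k_0=n$, and $c_0=0$. Suppose that $p_s$ is monic of degree $k_s\ge2$, with all its zeros within distance $1$ of their mean $c_s$. Put $k_{s+1}=\lceil k_s/126\rceil<k_s$. By the claim we can write
\begin{equation}
\label{step}
p_s=5^{k_s}+g_s\,p_{s+1},
\end{equation}
where $g_s$ and $p_{s+1}$ are monic, $\deg p_{s+1}=k_{s+1}$, and the zeros of $p_{s+1}$ lie in the disk $|z-c_s-5|\le1/2$. Their mean $c_{s+1}$ lies in this disk too. Hence they are within distance $1$ of $c_{s+1}$, and $\operatorname{Re}c_{s+1}\ge\operatorname{Re}c_s+4.5$. The process ends at an index $J$ with $k_J=1$ and $p_J=z-c_J$. From $k_J\ge n/126^J$ we get
\[
|c_J|\ge4.5\,J\ge\frac{4.5}{\log126}\log n>0.9\log n .
\]

Form the Newton basis whose nodes are the zeros of $g_0,g_1,\dots,g_{J-1}$, in this order, followed by $c_J$. Then $q_{n-k_s}=g_0\cdots g_{s-1}$ and $q_n=g_0\cdots g_{J-1}p_J$. Repeated substitution of \eqref{step} gives
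\[
P(z):=z^nI=Iq_n(z)+\sum_{s=0}^{J-1}5^{k_s}I\,q_{n-k_s}(z).
\]
Here $\gamma_j=1$ and $A_n=I$, so $\sigma=\rho$. The $k_s$ are distinct positive integers, so $\sum_s5^{k_s}10^{-k_s}<1$ and $\sigma<10$. All eigenvalues of $P$ are zero, whereas the zero $c_J$ of $q_n$ satisfies $|c_J|>0.09\,\sigma\log n$.
\end{proof}

We do not have a useful numerical value for $C_0$. For small $n$ one should use the matching distance $(2n-1)\sigma$, which follows by applying Theorem~\ref{main}(b) to $\cD$.

For Newton bases, however, part (a) holds with $C_0=2$ and does not need Theorem~\ref{tolsa}. Rotate the plane so that $K$ projects onto a real interval of length $\diam K$. Let $\mu$ be the image of one half of Lebesgue measure on this interval under the Borel map that sends $x$ to the lowest point of $K$ with real part $x$. Each $f_l$ has the form $1/(z-a)$, so $\{|f_l|>s\}$ is a disk of radius $1/s$, and its $\mu$-measure is at most $1/s$. The rest of the proof is unchanged. Thus, for Newton bases, the largest possible matching distance lies between $0.09\,\sigma\log n$ and $2e(1+\log n)\,\sigma$.

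\section{Examples}
\label{examples}

We first write out the quadratic case, and then give two numerical comparisons. The matrix norm in this section is the $1$-norm.

\subsection{Quadratic matrix polynomials}

Consider the basis $q_0=1$, $q_1=z-a$, $q_2=(z-b)(z-c)$ with $b\ne c$, which is used in \cite{Melman}, and let $P=Iq_2+A_1q_1+A_0q_0$. Partial fractions give
\[
\gamma_1=1,\qquad\gamma_2=\gamma=\frac{|a-b|+|a-c|}{|b-c|}\ge1 .
\]
The region $\cR$ consists of three disks, centered at $a$, $b$, and $c$, with radius
\[
\gamma\rho=\tfrac12\Bigl(\gamma\|A_1\|+\sqrt{\gamma^2\|A_1\|^2+4\gamma^2\|A_0\|}\Bigr).
\]
The region $\cD$ consists of two disks, centered at $b$ and $c$, with radius
\[
\sigma=\tfrac12\Bigl(\gamma\|A_1\|+\sqrt{\gamma^2\|A_1\|^2+4\gamma\|A_0\|}\Bigr).
\]
One disk disappears, and the other two shrink whenever $\gamma>1$ and $A_0\ne0$.

\subsection{Numerical examples}

\noindent{\bf Example 1.} The damped mass-spring system of \cite{TM} leads to $P(z)=Iz^2+\tau Wz+\kappa W$, where $W=\operatorname{tridiag}(-1,3,-1)$ has order $m=50$. We take $\tau=5$ and $\kappa=80$, one of the cases in \cite[Example 1]{Melman}, with the basis chosen there:
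\[
q_1=z+16,\qquad q_2=z^2+15z+240,\qquad P=Iq_2+5(W-3I)\,q_1 .
\]
Then $a=-16$ and $b,c=(-15\pm i\sqrt{735})/2$. Thus $|a-b|=|a-c|=16$ and $|b-c|\approx27.11$, while $\sigma=\gamma\rho=320/\sqrt{735}\approx11.80$.

The disk centered at $a$ meets both of the others, so $\cR$ is connected. The Newton basis with nodes $b,c$ also gives a connected region, since its radius is $5+\sqrt{185}\approx18.60$. The two disks of $\cD$, on the other hand, are disjoint. Each contains exactly $50$ eigenvalues, and every eigenvalue satisfies $|\operatorname{Im}z|>1.7$.

\medskip
\noindent{\bf Example 2.} Let $T_j$ be the Chebyshev polynomials, and let $P=IT_4+\sum_{j=0}^3A_jT_j$, where the $A_j$ are arbitrary matrices of norm $0.01$. The residues of $T_{j-1}/T_j$ are positive, and their sum is the ratio of the leading coefficients. The smallest admissible constants are therefore $\gamma_1=1$ and $\gamma_2=\gamma_3=\gamma_4=1/2$. This gives
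\[
(\beta_1,\beta_2,\beta_3,\beta_4)=0.01\cdot\bigl(\tfrac12,\tfrac14,\tfrac18,\tfrac18\bigr),\qquad0.2<\sigma<0.202 .
\]
The disks of $\cR$ have nine different centers, approximately $0$, $\pm0.383$, $\pm0.707$, $\pm0.866$, and $\pm0.924$. However the basis is normalized, their radius is at least $\sigma$, so $\cR$ is connected. The region $\cD$ consists of four disjoint disks, with $m$ eigenvalues in each.

Corollary~\ref{radii} gives more. The numbers $(\eta_{i2},\eta_{i3},\eta_{i4})$ are at least $(0.339,1.104,1.645)$ at the zeros $\pm\cos(\pi/8)$, and at least $(0.339,0.563,1.104)$ at the zeros $\pm\cos(3\pi/8)$. By \eqref{sigmai},
\[
\sigma_i\le\beta_1+\frac{\beta_2}{\eta_{i2}}+\frac{\beta_3}{\eta_{i2}\eta_{i3}}+\frac{\beta_4}{\eta_{i2}\eta_{i3}\eta_{i4}} .
\]
The radius is thus less than $0.018$ at the two outer zeros and less than $0.025$ at the two inner ones.

\bigskip
\noindent{\bf Summary}

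\noindent In an admissible basis, the zeros of the polynomial of highest degree are the only centers needed to localize the eigenvalues. The other basis polynomials enter only through the constants $\gamma_j$, and $\cL$ is the smallest inclusion region that these data and the coefficient norms allow. Every eigenvalue is within $\sigma\le\gamma\rho$ of a zero of $q_n$. Conversely, every zero of $q_n$ has its own $m$ eigenvalues within $O(\sigma\log n)$, and this order is attained already by scalar polynomials in a Newton basis.

\begin{thebibliography}{99}

\bibitem{BNS}
Bini, D.A., Noferini, V., and Sharify, M.
\emph{Locating the eigenvalues of matrix polynomials.}
SIAM J. Matrix Anal. Appl., 34 (2013), 1708--1727.

\bibitem{Borcea}
Borcea, J.
\emph{Equilibrium points of logarithmic potentials induced by positive charge distributions. I. Generalized de Bruijn--Springer relations.}
Trans. Amer. Math. Soc., 359 (2007), 3209--3237.

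\bibitem{CN}
Cheung, W.S. and Ng, T.W.
\emph{Relationship between the zeros of two polynomials.}
Linear Algebra Appl., 432 (2010), 107--115.

\bibitem{EZ}
Eremenko, A. and Zhang, T.
\emph{Equilibrium points of logarithmic potentials.}
arXiv:2611.17218 (2026).

\bibitem{GVL}
Golub, G.H. and Van Loan, C.F.
\emph{Matrix Computations.}
Fourth edition, Johns Hopkins University Press, Baltimore, 2013.

\bibitem{HT}
Higham, N.J. and Tisseur, F.
\emph{Bounds for eigenvalues of matrix polynomials.}
Linear Algebra Appl., 358 (2003), 5--22.

\bibitem{Kato}
Kato, T.
\emph{Perturbation Theory for Linear Operators.}
Second edition, Springer, Berlin, 1976.

\bibitem{Malamud}
Malamud, S.M.
\emph{Inverse spectral problem for normal matrices and the Gauss--Lucas theorem.}
Trans. Amer. Math. Soc., 357 (2005), 4043--4064.

\bibitem{Melman}
Melman, A.
\emph{Eigenvalue bounds for matrix polynomials in generalized bases.}
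Math. Comp., 87 (2018), 1935--1948. Numbering as in arXiv:1602.08673.

\bibitem{MelmanCauchy}
Melman, A.
\emph{Improved Cauchy radius for scalar and matrix polynomials.}
Proc. Amer. Math. Soc., 146 (2018), 613--624.

\bibitem{MP}
Michailidou, C. and Psarrakos, P.
\emph{Gershgorin type sets for eigenvalues of matrix polynomials.}
Electron. J. Linear Algebra, 34 (2018), 652--674.

\bibitem{NTV}
Nazarov, F., Treil, S., and Volberg, A.
\emph{Weak type estimates and Cotlar inequalities for Calder\'on--Zygmund operators on nonhomogeneous spaces.}
Internat. Math. Res. Notices, 1998, no. 9, 463--487.

\bibitem{Pereira}
Pereira, R.
\emph{Differentiators and the geometry of polynomials.}
J. Math. Anal. Appl., 285 (2003), 336--348.

\bibitem{RS}
Rahman, Q.I. and Schmeisser, G.
\emph{Analytic Theory of Polynomials.}
Oxford University Press, Oxford, 2002.

\bibitem{Schmeisser}
Schmeisser, G.
\emph{Majorization of the critical points of a polynomial by its zeros.}
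Comput. Methods Funct. Theory, 3 (2003), 95--103.

\bibitem{TM}
Tisseur, F. and Meerbergen, K.
\emph{The quadratic eigenvalue problem.}
SIAM Rev., 43 (2001), 235--286.

\bibitem{Tolsa99}
Tolsa, X.
\emph{$L^2$-boundedness of the Cauchy integral operator for continuous measures.}
Duke Math. J., 98 (1999), 269--304.

\bibitem{Tolsa03}
Tolsa, X.
\emph{Painlev\'e's problem and the semiadditivity of analytic capacity.}
Acta Math., 190 (2003), 105--149.

\bibitem{TolsaBook}
Tolsa, X.
\emph{Analytic Capacity, the Cauchy Transform, and Non-homogeneous Calder\'on--Zygmund Theory.}
Progress in Mathematics, 307, Birkh\"auser, Cham, 2014.

\bibitem{Vermes}
Vermes, R.
\emph{On the zeros of a linear combination of polynomials.}
Pacific J. Math., 19 (1966), no. 3.

\bibitem{Zhang}
Zhang, T.
\emph{When $D$-companion matrix meets incomplete polynomials.}
arXiv:2310.08930 (2023).

\end{thebibliography}
\end{document}
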